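\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand\E{\mathbb E}
\newcommand\pr{\mathbb P}
\newcommand\Q{\mathbb Q}
\newcommand\eps{\varepsilon}
\newcommand\bc{\beta_{\mathrm{cond}}}
\newcommand\one{\mathbf 1}
\newcommand\bs{\boldsymbol\sigma}
\newcommand\bt{\boldsymbol\tau}
\newcommand\bn{\boldsymbol\nu}
\newcommand\bp{\boldsymbol\pi}
\newcommand\cA{\mathcal A}
\newcommand\cC{\mathcal C}
\newcommand\cD{\mathcal D}
\newcommand\cE{\mathcal E}
\newcommand\cL{\mathcal L}
\newcommand\cV{\mathcal V}
\newcommand\cW{\mathcal W}
\newcommand\zv{z_{\mathrm{var}}}
\newcommand\zc{z_{\mathrm{cl}}}
\DeclareMathOperator\dist{dist}
\DeclareMathOperator\crit{crit}
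\DeclareMathOperator\risk{risk}
\DeclareMathOperator\Lip{Lip}

\begin{document}

\title{The condensed phase of the regular $k$-SAT model for large $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For large $k$ and degrees below the satisfiability threshold, Bapst and Coja-Oghlan located the condensation transition of random regular $k$-SAT and computed the free energy up to that point. We determine the free energy at every positive temperature, for all even degrees $d\le\alpha_0k2^k$, where $\alpha_0$ is any constant and $k\ge k_0(\alpha_0)$. In this range the condensation transition, whenever it occurs, is exactly of second order. At all lower temperatures the free energy is infinitely differentiable and is given by the one-step replica symmetry breaking formula.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}
The cavity method makes detailed predictions about a random constraint satisfaction problem that is cooled down \cite{KMRSZ,MP}. For long clauses, the Gibbs measure should condense on a few clusters at a critical temperature. At that point the energy should be continuous while the specific heat jumps. Below it, the free energy should obey the one-step replica symmetry breaking (1RSB) formula. We prove the predictions about the free energy for regular $k$-SAT with large $k$.

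In this model \cite{Rathi} each of $n$ Boolean variables has $d/2$ positive and $d/2$ negative occurrences, and the occurrences are distributed at random among $dn/k$ clauses of length $k$. Here $d$ is even and $k$ divides $dn$. Write $E_\Phi(\sigma)$ for the number of clauses of the random formula $\Phi$ that $\sigma\in\{\pm1\}^n$ violates, and put
\[
Z(\beta)=\sum_\sigma e^{-\beta E_\Phi(\sigma)},\qquad \phi(\beta)=\lim_{n\to\infty}\frac1n\E\ln Z(\beta).
\]
In our range of parameters the existence of the limit will follow from the proof.

Bapst and Coja-Oghlan \cite[Theorem 1.1]{BC} treated large $k$ and degrees up to the satisfiability threshold $d_{k\text{-SAT}}\sim k2^k\ln2$. They identified $\bc\in(0,\infty]$ such that $\phi$ is analytic on $(0,\bc)$ and, if $\bc$ is finite, not analytic at $\bc$. This leaves three questions. What kind of singularity occurs at $\bc$? What is $\phi(\beta)$ for $\beta>\bc$? Are there further transitions?

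\subsection{Results}
For $y>0$ let $c_y=1-e^{-y}$, and let $b=b(y)$ be the root in $(0,1)$ of $b=c_y((1+b)/2)^k$. By convexity this root is unique and simple. Hence the annealed free energy
\[
F(y)=\ln2+\frac dk\ln(1-b)-\frac d2\ln(1-b^2)
\]
is analytic.

\begin{theorem}\label{thm:main}
For every $\alpha_0\ge1$ there is $k_0$ such that for all $k\ge k_0$ and all even $d\le\alpha_0k2^k$ there is $\bc\in(0,\infty]$ with the following properties.
\begin{enumerate}
\item We have $\phi(\beta)=F(\beta)$ for $\beta\le\bc$, and $\phi(\beta)<F(\beta)$ for every $\beta>\bc$.
\item If $\bc<\infty$, then the restriction of $\phi$ to $[\bc,\infty)$ is $C^\infty$.
\item If $\bc<\infty$, then $\phi$ is $C^1$ on $(0,\infty)$, and $\phi''(\bc+)<\phi''(\bc-)$.
\end{enumerate}
Moreover, $\bc=\infty$ if $d\le k2^{k-1}$, and $\bc<\infty$ if $d\ge k2^k\ln2$.
\end{theorem}

So condensation is a second order transition, and no other transition of finite order occurs. Since $\bc$ is the first point at which $\phi$ fails to be analytic, it agrees with the threshold of \cite{BC} when $d\le d_{k\text{-SAT}}$. We do not claim that $\phi$ is analytic beyond $\bc$.

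We now describe $\bc$ and $\phi$. Let $\alpha=d/(k2^k)$ and assume $1/2\le\alpha\le\alpha_0$. Let $y_0>0$ solve $\alpha^2y_0c_{y_0}^3=(\ln2)^2$, and set
\[
\cD=\{(m,\beta):0<m\le1,\ m\beta\ge y_0\}.
\]
The variable $m$ is the Parisi parameter. Given a probability measure $\pi$ on $[0,1]$, take independent samples $\eta_{a,j},\eta_j$ from $\pi$ and define
\begin{gather}
u_a=-\ln\Big(1-c_\beta\prod_{j=1}^{k-1}\eta_{a,j}\Big),\qquad U_0=\sum_{1\le a\le d/2}u_a,\qquad U_1=\sum_{d/2<a<d}u_a,\notag\\
z=e^{-U_0}+e^{-U_1},\qquad \eta=e^{-U_1}/z,\qquad \zv=e^{-U_0}+e^{-U_1-u_d},\qquad \zc=1-c_\beta\prod_{j=1}^k\eta_j.\label{eq:bp}
\end{gather}
Define the probability measure $T\pi$ by $(T\pi)(f)=\E[z^mf(\eta)]/\E[z^m]$. Call $\pi$ \emph{balanced} if it gives mass at least $1/2-k^{-10}$ to each of the intervals $[0,e^{-\beta\sqrt k}]$ and $[1-e^{-\beta\sqrt k},1]$.

\begin{proposition}\label{prop:fixed}
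Let $k\ge k_0(\alpha_0)$ and $1/2\le\alpha\le\alpha_0$. For each $(m,\beta)\in\cD$ the map $T$ has a unique balanced fixed point $\pi_{m,\beta}$. With expectations taken under this fixed point, the function
\[
\Psi(m,\beta)=\ln\E[\zv^m]-d(1-1/k)\ln\E[\zc^m]
\]
is $C^\infty$ on $\cD$, up to the boundary.
\end{proposition}

The \emph{complexity} is $\Sigma=\Psi-m\,\partial_m\Psi$.

\begin{theorem}\label{thm:formula}
Let $k\ge k_0(\alpha_0)$ and $1/2\le\alpha\le\alpha_0$. Then $\bc=\inf\{\beta>y_0:\Sigma(1,\beta)<0\}$, where $\inf\emptyset=\infty$. Suppose that $\bc<\infty$. For every $\beta\ge\bc$ the function $\Sigma(\,\cdot\,,\beta)$ has a unique zero $m_*(\beta)\in[y_0/\beta,1]$, and
\[
\phi(\beta)=\frac{\Psi(m_*(\beta),\beta)}{m_*(\beta)}=\min_{y_0/\beta\le m\le1}\frac{\Psi(m,\beta)}m.
\]
The function $m_*$ is $C^\infty$ and strictly decreasing, with $m_*(\bc)=1$. Furthermore,
\begin{equation}\label{eq:jump}
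\phi''(\bc-)-\phi''(\bc+)=\frac{(\partial_\beta\Sigma(1,\bc))^2}{\partial_m^2\Psi(1,\bc)}\in(0,\infty).
\end{equation}
\end{theorem}

The number $m_*$ can also be read off from the fractional moments of the partition function.

\begin{corollary}\label{cor:frac}
Under the assumptions of Theorem~\ref{thm:formula}, for $\beta\ge\bc$,
\[
\lim_{n\to\infty}\frac1n\ln\E[Z(\beta)^m]=\begin{cases}m\phi(\beta)&\text{if }0<m\le m_*(\beta),\\ \Psi(m,\beta)&\text{if }m_*(\beta)\le m\le1.\end{cases}
\]
\end{corollary}

\subsection{Outline and related work}
Condensation at positive temperature was established for hypergraph $2$-coloring in \cite{BCR}. After \cite{BC}, condensation thresholds were located in broad classes of models \cite{CHLMPP,CKPZ}. For uniformly random $k$-SAT at zero temperature, He, Li and Yang \cite{HLY} recently found the condensation threshold for large $k$, and Achlioptas and Vorobyev \cite{AV} found the satisfiability threshold for all $k\ge3$. These threshold theorems do not evaluate the free energy in the condensed phase.

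Variational formulas are available at all temperatures. Coja-Oghlan and Perkins \cite{CP} obtained one for regular $k$-SAT with independent signs. Panchenko \cite{PanMP} proved the M\'ezard--Parisi formula for $k$-SAT with Poisson degrees; see \cite{OAI} for another proof for even arity. That formula is an infimum over trial states with arbitrarily many levels. Such formulas do not by themselves say whether one level suffices, or how regular the free energy is.

The closest predecessor of Theorem~\ref{thm:formula} is due to Sly, Sun and Zhang \cite{SSZ}. They proved the 1RSB formula for the number of solutions of regular NAE-SAT with large $k$; see \cite{NSS} for refinements. They encode a cluster by its frozen variables and finite free trees, whereas at positive temperature no variable is frozen. Some upper bound on $d$ is to be expected, since 1RSB fails for the ground state of regular NAE-SAT at densities of order $4^k/k^3$ \cite{BSZ}.

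We weight each cluster by the $m$th power of its partition function. This idea goes back to Monasson \cite{Mon}, and \cite{SSZ} combines it with the second moment method. For fractional moments in spin glasses see \cite{PR,Tal}. We compute both moments by the Aizenman--Sims--Starr scheme \cite{ASS}, with a reservoir of unmatched clones as in \cite{CP}. The main step is to show that the unmatched literals are asymptotically independent within a cluster, even though the formula has been reweighted by an exponential factor. For this we attach to each literal the interval spanned by all its conditional marginals, and prove that the cavity recursion shrinks these intervals.

Several other ingredients are borrowed. The Hamming ball definition of a cluster and the flipping argument of Lemma~\ref{lem:flip} are adapted from \cite{BC}. Contraction of limiting cavity equations was used in the replica symmetric regime in \cite{PanRS}. Our proof of smoothness uses a scale of norms in the manner of \cite{GL}.

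Section~\ref{sec:outline} derives the theorems from Proposition~\ref{prop:fixed}, two further propositions and a moment estimate. Sections~\ref{sec:bp} and~\ref{sec:fixed} analyze the map $T$. Section~\ref{sec:marg} contains the cavity argument, and Sections~\ref{sec:typ} and~\ref{sec:mom} supply the combinatorial estimates.

\subsection{Notation and preliminaries}
We work in the configuration model, as does \cite{BC}. Each variable has $d/2$ positive and $d/2$ negative \emph{clones}. For $r\ge0$ with $k\mid dn-r$ there are $dn$ \emph{slots}: $k$ in each of $M=(dn-r)/k$ clauses, and $r$ numbered \emph{cavities}. Under $\pr_{n,r}$ the formula $\Phi$ is a uniformly random bijection between clones and slots. The original model has $r=0$. A slot inherits the variable and the truth value of its clone. Two variables are adjacent if they share a clause. We write $w_y(\sigma)=e^{-yE_\Phi(\sigma)}$ and $w=w_\beta$. Further, $\dist$ is the Hamming distance and $H$ is the binary entropy in nats.

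Throughout, $k$ is large in terms of $\alpha_0$, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\alpha_0$. The symbols $o(\cdot)$ and $O_n(\cdot)$, and the phrase ``bounded factor'', refer to $n\to\infty$ with all other parameters fixed. We always assume $r=O_n(\ln n)$. Put
\[
\eps=k^{-10},\qquad\delta=k^{-30},\qquad\zeta=2H(\delta^3)=O(\delta^3\ln k).
\]
Since $y>c_y$, we have $\alpha c_{y_0}^2<\ln2<\alpha y_0c_{y_0}$. By compactness there is $\gamma=\gamma(\alpha_0)\in(0,1/10)$ such that, for all $\alpha\in[1/2,\alpha_0]$, the numbers $y_1=y_0+\gamma$ and $\kappa=\alpha c_{y_0}-\gamma$ satisfy
\begin{equation}\label{eq:const}
\alpha c_{y_1}^2\le\ln2-\gamma,\qquad\kappa y_0\ge\ln2+\gamma.
\end{equation}
Also $y_0$ and $1/y_0$ are $O(1)$. Whenever $m$ appears, we assume $\alpha\ge1/2$ and $(m,\beta)\in\cD$, and we write $y=m\beta$ and $c=c_\beta$.

Exchanging two clones changes $\ln Z(\beta)$ by at most $2\beta$. Azuma's inequality therefore gives $K=K(d,\beta)$ such that
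\begin{equation}\label{eq:azuma}
\pr[\ln Z(\beta)\ge nx]\ge e^{-\lambda n-o(n)}\quad\Longrightarrow\quad\liminf_{n\to\infty}n^{-1}\E\ln Z(\beta)\ge x-K\sqrt\lambda.
\end{equation}

\section{Outline}\label{sec:outline}

\subsection{Moments of the partition function}
The following estimates are proved in Section~\ref{sec:mom}.

\begin{lemma}\label{lem:mom}
Let $\alpha\le\alpha_0$ and $y>0$. Then $\E Z(y)=e^{nF(y)+o(n)}$ and $F(y)=\ln2-\alpha c_y+O(k2^{-k})$. Uniformly in $t\in[0,1]$,
\[
\E\sum_{\dist(\sigma,\tau)=tn}w_y(\sigma)w_y(\tau)\le\exp\big(n(2F(y)+S_y(t))+o(n)\big),
\]
where
\[
S_y(t)=H(t)-\ln2+\alpha c_y^2(1-t)^k+O(k2^{-k}),\qquad S_y(t)\le-(1-2t)^2/4\quad\text{for }t\ge k^{-1/2}.
\]
For $tn=\lfloor n/2\rfloor$ the expectation equals $e^{2nF(y)+o(n)}$.
\end{lemma}

If $\alpha c_\beta^2\le\ln2-\gamma$, then $S_\beta\le0$ everywhere. The Paley--Zygmund inequality, \eqref{eq:azuma} and Jensen's inequality then show that
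\begin{equation}\label{eq:high}
\phi(\beta)=F(\beta)\qquad\text{if }\alpha\le1/2\text{ or }\beta\le y_1.
\end{equation}

\subsection{Moments of the cluster sizes}
Define
\[
\cC_\Phi(\sigma)=\sum_{\tau:\,\dist(\sigma,\tau)\le\delta n}w(\tau),\qquad W_\Phi(\sigma)=w(\sigma)\,\cC_\Phi(\sigma)^{m-1}.
\]
We omit $\Phi$ when it is clear. The point of the definition is that summing $W$ over a small, well separated cluster gives the $m$th power of its weight. Since $w(\sigma)\le\cC(\sigma)\le Z(\beta)$, we always have
\begin{equation}\label{eq:sandwich}
W(\sigma)\le w_y(\sigma),\qquad Z(\beta)^m\le\sum_\sigma W(\sigma).
\end{equation}
Let $\cV_1=\{\pm1\}^n$ and $\cV_2=\{(\sigma^1,\sigma^2):|\sigma^1\cdot\sigma^2|\le\delta n\}$. For $p\in\{1,2\}$ and a $p$-tuple $\bs=(\sigma^l)_{l\le p}$ put
\[
W(\bs)=\prod_lW(\sigma^l),\qquad A_p(n,r)=\E_{n,r}\sum_{\bs\in\cV_p}W(\bs).
\]

\begin{proposition}\label{prop:moments}
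For $p=1,2$ we have $n^{-1}\ln A_p(n,0)\to p\Psi(m,\beta)$. Moreover, $F(y)-\zeta\le\Psi(m,\beta)\le F(y)$.
\end{proposition}

We prove this in Section~\ref{sec:marg}. The case $p=1$ shows that $\Psi$ is convex in $m$ and that $\Psi(1,\beta)=F(\beta)$. Together with \eqref{eq:sandwich} it gives
\begin{equation}\label{eq:upper}
\limsup_{n\to\infty}n^{-1}\E\ln Z(\beta)\le\Psi(m,\beta)/m.
\end{equation}
The case $p=2$ yields the matching lower bound.

\begin{lemma}\label{lem:lower}
Let $y_0/\beta<m<1$, $s=\partial_m\Psi(m,\beta)$ and $\Sigma=\Sigma(m,\beta)$. For every $\lambda>0$,
\[
\pr\big[\ln Z(\beta)\ge n(s+\max\{\Sigma,0\}-2\lambda)\big]\ge\exp\big(n(\min\{\Sigma,0\}-2\lambda)-o(n)\big).
\]
\end{lemma}

\begin{proof}
Let $N$ be the sum of $W(\sigma)$ over all $\sigma$ with $|n^{-1}\ln\cC(\sigma)-s|\le\lambda$. Proposition~\ref{prop:moments}, applied at values slightly above and below $m$, and Chernoff's bound show that the omitted terms contribute an exponentially small fraction of $A_1(n,0)$. Hence $\E N=e^{n\Psi+o(n)}$. We split $\E N^2$ according to the distance $tn$ of the two assignments, ignoring factors $e^{o(n)}$.

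Pairs with $t\le\delta$ contribute at most $e^{n(s+\lambda)}e^{n(m-1)(s-\lambda)}\E N\le e^{n(\Psi+ms+2\lambda)}$.

For $\delta<t\le k^{-1/2}$ we use $W\le w_{y/2}\,\cC^{m/2}$. Since $2c_{y/2}-c_{y/2}^2=c_y$, Lemma~\ref{lem:mom} gives
\[
2F(y/2)+S_{y/2}(t)=F(y)+H(t)-\alpha c_{y/2}^2\big(1-(1-t)^k\big)+O(k2^{-k}).
\]
Here $H(t)=O(t\ln k)$, while the subtracted term is $\Omega(\min\{kt,1\})$. So the right side is at most $F(y)-\delta\le\Psi$, and these pairs contribute at most $e^{n(\Psi+ms+\lambda)}$.

Pairs with $t>k^{-1/2}$ and $|1-2t|>\delta$ contribute at most $e^{n(2F(y)-\delta^2/4)}\le e^{2n\Psi}$, by \eqref{eq:sandwich} and Lemma~\ref{lem:mom}. The remaining pairs contribute at most $A_2(n,0)$.

Altogether $\E N^2\le\exp(n(\Psi+\max\{\Psi,ms\}+2\lambda)+o(n))$. By the Paley--Zygmund inequality, $N\ge\E N/2$ has at least the claimed probability. On this event $Z(\beta)\ge e^{n(s-\lambda)}$, because $N>0$. Also $Z(\beta)\ge Ne^{n(1-m)(s-\lambda)}\ge e^{n(s+\Sigma-\lambda)-o(n)}$.
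\end{proof}

\subsection{The order of the transition}
We need one more fact, which is proved in Section~\ref{sec:fixed}.

\begin{proposition}\label{prop:mono}
We have $\partial_\beta\Sigma<0$ on $\cD$.
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:formula}]
By \eqref{eq:high} we may assume $\alpha\ge1/2$. Define $\bc$ as in Theorem~\ref{thm:formula} and put $g=\Psi/m$. With subscripts denoting derivatives, $g_m=-\Sigma/m^2$ and $g_{m\beta}>0$. As $\Psi$ is convex in $m$, the complexity is non-increasing in $m$.

\emph{The value of $\phi$.} We first claim that
\begin{equation}\label{eq:left}
\Sigma(y_0/\beta,\beta)>0\qquad\text{for }\beta\ge y_1.
\end{equation}
For $y\in[y_0,y_1]$ we have $g(y/\beta,\beta)/\beta=(\ln2-\alpha c_y)/y+O(\zeta)$. The main term has derivative $-(\ln2-\alpha(c_y-ye^{-y}))/y^2$. This is at most $-\gamma/y^2$, by \eqref{eq:const} and because $c_y-ye^{-y}\le c_y^2$. Thus $g(y_0/\beta,\beta)>g(y_1/\beta,\beta)$. So $\Sigma(\,\cdot\,,\beta)$ is positive somewhere, and \eqref{eq:left} follows.

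Let $\beta>y_0$. If $\Sigma(1,\beta)\ge0$, then Lemma~\ref{lem:lower} and \eqref{eq:azuma} give $\liminf n^{-1}\E\ln Z(\beta)\ge\Psi+(1-m)\partial_m\Psi$ for all $m\in(y_0/\beta,1)$. Letting $m\uparrow1$ and using \eqref{eq:upper}, we get $\phi(\beta)=F(\beta)$.

If $\Sigma(1,\beta)<0$, then $\min_mg(m,\beta)<F(\beta)$, so $\beta>y_1$ by \eqref{eq:high} and \eqref{eq:upper}. By \eqref{eq:left}, $\Sigma(\,\cdot\,,\beta)$ has a zero in $(y_0/\beta,1)$. At any such zero $\partial_m\Psi=g$. Hence Lemma~\ref{lem:lower}, \eqref{eq:azuma} and \eqref{eq:upper} give $\phi(\beta)=\min_mg(m,\beta)$, with the minimum attained at the zero. Together with Proposition~\ref{prop:mono}, this proves part (1). It also shows that a finite $\bc$ satisfies $\bc\ge y_1$ and $\Sigma(1,\bc)=0$.

\emph{The zeros are simple.} Let $\beta\ge\bc$ and $\Sigma(m,\beta)=0$. Then $m\beta>y_0$, $\phi(\beta)=g(m,\beta)$ and $g_m(m,\beta)=0$. The function $\phi$ is convex. So for fixed $\lambda>0$ and $t\downarrow0$, \eqref{eq:upper} gives
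\[
0\le\frac{g(m-\lambda t,\beta+t)+g(m,\beta-t)-2g(m,\beta)}{t^2}\longrightarrow g_{\beta\beta}-\lambda g_{m\beta}+\frac{\lambda^2}2g_{mm}.
\]
As $g_{m\beta}>0$ and $\lambda$ is arbitrary, we conclude that $g_{mm}>0$. Thus $\partial_m\Sigma<0$ at every zero, and the zero $m_*(\beta)$ is unique.

\emph{Regularity.} By uniqueness, $m_*$ is continuous on $[\bc,\infty)$. The implicit function theorem gives $m_*'=-g_{m\beta}/g_{mm}<0$, and this equation shows that $m_*$ is $C^\infty$ up to the endpoint. Therefore $\phi$ is $C^\infty$ on $[\bc,\infty)$, with
\[
\phi'=g_\beta,\qquad\phi''=g_{\beta\beta}-g_{m\beta}^2/g_{mm}\qquad\text{at }(m_*(\beta),\beta).
\]
Comparison with $F=g(1,\,\cdot\,)$ at $\bc$ proves part (3) and \eqref{eq:jump}.

Finally, suppose $\alpha\ge\ln2$. As $\beta\to\infty$, $b$ tends to $2^{-k}+k4^{-k}+O(k^28^{-k})$. Hence $F$ tends to a finite limit that is at most $\ln2-\alpha(1+k2^{-k-1})+O(k^24^{-k})<0$. But $\phi(\beta)/\beta$ is non-increasing, because $Z(\beta)^{1/\beta}$ is. So $\phi\not\equiv F$, and $\bc<\infty$.
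\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:frac}]
The case $m=1$ is part of Lemma~\ref{lem:mom}. For $m_*\le m<1$ we have $\Sigma\le0$, so Lemma~\ref{lem:lower} gives $\E Z(\beta)^m\ge e^{n(ms+\Sigma-4\lambda)-o(n)}$, where $ms+\Sigma=\Psi$. The upper bound follows from \eqref{eq:sandwich} and Proposition~\ref{prop:moments}. For $m\le m_*$ use $\E\ln Z\le m^{-1}\ln\E Z^m\le m_*^{-1}\ln\E Z^{m_*}$.
\end{proof}

\section{Belief Propagation with intervals}\label{sec:bp}

A message $\eta\in[0,1]$ stands for the probability that a literal is false. We compare messages by the metric
\[
\rho(\eta,\eta')=|x(\eta)-x(\eta')|\wedge1,\qquad x(\eta)=-\ln(1-c\eta).
\]
It induces the usual topology on $[0,1]$, and it makes our estimates uniform in $m$ and $\beta$. Put $\eta(h)=1/(1+e^h)$, so that the message in \eqref{eq:bp} is $\eta(U_1-U_0)$.

\begin{lemma}\label{lem:elem}
(a) Let $P\in[0,1]$ and $u(\eta)=-\ln(1-cP\eta)$. Then
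\[
0\le du/dx\le P,\qquad u(\eta)\wedge1\le2P\eta,\qquad|u(\eta)-u(\eta')|\wedge1\le2P\rho(\eta,\eta').
\]
(b) We have $|\frac d{dh}x(\eta(h))|\le1\wedge e^{\beta-|h|}$. Consequently $\rho(\eta(h),\eta(h'))\le|h-h'|\wedge1$. If $h,h'$ have the same sign and absolute value at least $2\beta\sqrt k-\beta$, then $\rho(\eta(h),\eta(h'))\le\eps(|h-h'|\wedge1)$. Here $h'=\pm\infty$ is allowed.
\end{lemma}

\begin{proof}
We have $du/dx=P(1-c\eta)/(1-cP\eta)$, and $-\ln(1-t)\le2t$ for $t\le1/2$. This gives the first two claims in (a), and they imply the third. The absolute derivative in (b) is $c\eta(1-\eta)/(1-\eta+e^{-\beta}\eta)\le\min\{\eta,e^\beta(1-\eta)\}$. The rest follows by integration.
\end{proof}

Fix $p\in\{1,2\}$. An \emph{input} is a $p$-tuple of intervals $[\eta^{l,-},\eta^{l,+}]\subset[0,1]$. For $\xi\in\{0,1\}^p$, it is \emph{$\xi$-polarized} if for each $l$ the whole $l$th interval lies within $e^{-\beta\sqrt k}$ of $\xi^l$. A law on inputs is \emph{balanced} if, for each $\xi$, it gives the $\xi$-polarized inputs mass at least $2^{-p}-\eps$. Points count as intervals. For a balanced law,
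\begin{equation}\label{eq:means}
\E\eta^{l,+}=1/2+O(\eps),\qquad\text{and}\qquad\E[\eta^{1,+}\eta^{2,+}]=1/4+O(\eps)\quad\text{if }p=2.
\end{equation}

A \emph{star} consists of two disjoint sets $S_0,S_1$ of clauses, each of size between $d/2-2$ and $d/2$. Every clause has $k-1$ inputs. All inputs are independent and have balanced laws, which may differ. Put
\[
u_a^{l,\pm}=-\ln\Big(1-c\prod_j\eta_{a,j}^{l,\pm}\Big),\qquad U_i^{l,\pm}=\sum_{a\in S_i}u_a^{l,\pm},\qquad X_\xi^\pm=\exp\Big(-m\sum_lU_{\xi^l}^{l,\mp}\Big).
\]
Note that $0\le u_a^{l,\pm}\le\beta$. Let $\cA_\xi$ be the event that $U_{1-\xi^l}^{l,-}-U_{\xi^l}^{l,+}\ge2\beta\sqrt k$ for all $l$. These events are disjoint. Finally, let $Z_0=\exp(-p\alpha kc_y)$.

\begin{lemma}\label{lem:star}
For every star and every $\xi$ we have $\E X_\xi^\pm=(1+O(k^2\eps))Z_0$ and $\E[X_\xi^+;\cA_\xi^c]\le\eps^2Z_0$.
\end{lemma}

\begin{proof}
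Consider one clause. Set $\hat u^l=\beta$ if each of its inputs is polarized with $l$th coordinate $1$, and $\hat u^l=0$ otherwise. The first case has probability $2^{1-k}(1+O(k\eps))$, and in it $|u^{l,\pm}-\beta|\le ke^{\beta-\beta\sqrt k}\le\eps$. In the second case $u^{l,\pm}\wedge1\le2\prod_j\eta_j^{l,+}$. The expectation of this product, restricted to the second case, is $O(k\eps2^{-k})$. Hence $\E[|u^{l,\pm}-\hat u^l|\wedge1]=O(k\eps2^{-k})$. For $p=2$ we also have $\pr[\hat u^1=\hat u^2=\beta]=O(4^{-k})$.

Let $\theta=y_0/2$, $0\le A_l\le1$ and $0\le B_l\le\theta/\beta$. The exponential below is $O(1)$ and has Lipschitz constant $O(1)$. Therefore
\[
\E\exp\sum_l(B_lu^{l,+}-A_lu^{l,\pm})=1+2^{1-k}\Big(\sum_l\big(e^{(B_l-A_l)\beta}-1\big)+O(k\eps)\Big).
\]
Multiply over the clauses and use $2^{1-k}d/2=\alpha k$. This proves the first assertion.

The indicator that the $l$th inequality of $\cA_\xi$ fails is at most $\exp(2\theta\sqrt k+(\theta/\beta)(U_{\xi^l}^{l,+}-U_{1-\xi^l}^{l,-}))$. Inserting this factor multiplies the expectation of $X_\xi^+$ by
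\[
\exp\Big(2\theta\sqrt k+\alpha k\big(e^{-y}(e^\theta-1)+e^{-\theta}-1\big)+O(k^2\eps)\Big).
\]
Since $y\ge2\theta$, the coefficient of $\alpha k$ is at most $-c_\theta^2$. So the multiplier is $e^{-\Omega(k)}$.
\end{proof}

\begin{lemma}\label{lem:shrink}
Take a star with $|S_0|=d/2$ and $|S_1|=d/2-1$. Suppose that $\E\rho(\eta^{l,-},\eta^{l,+})\le\Delta$ for all inputs and all $l$. Then for each $l$,
\[
\E\Big[\rho\big(\eta(U_1^{l,+}-U_0^{l,-}),\eta(U_1^{l,-}-U_0^{l,+})\big)\sum_\xi X_\xi^+\Big]=O(k^2\eps)Z_0\Delta.
\]
\end{lemma}

\begin{proof}
Pass from one argument of $\eta(\cdot)$ to the other by changing one clause at a time. For the step at clause $a$, define $X_\xi^+$ and $\cA_\xi$ from the star without $a$. This only increases $X_\xi^+$, and both become independent of $a$. By Lemma~\ref{lem:elem}(b), the step has $\rho$-length at most $((u_a^{l,+}-u_a^{l,-})\wedge1)(\eps+\one_{\cA_\xi^c})$, for every $\xi$. The first factor has mean $O(k2^{-k})\Delta$, by Lemma~\ref{lem:elem}(a) and \eqref{eq:means}. By Lemma~\ref{lem:star}, $\E[X_\xi^+(\eps+\one_{\cA_\xi^c})]=O(\eps)Z_0$. Now sum over $\xi$ and the $d-1$ clauses.
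\end{proof}

\section{The fixed point problem}\label{sec:fixed}

\emph{This section proves Propositions~\ref{prop:fixed} and~\ref{prop:mono}. All inputs are points, so we omit the superscripts $\pm$.}

\subsection{Contraction}
We extend $T$ to laws on $[0,1]^p$. Compute $z^l,\eta^l$ from \eqref{eq:bp} in each coordinate, and let $T\pi$ be the law of $(\eta^l)_{l\le p}$ reweighted by $\hat z=\prod_l(z^l)^m$. Since $m\le1$, the corresponding star satisfies
\[
\max_\xi X_\xi\le\hat z\le\sum_\xi X_\xi.
\]
In particular, $\E\hat z\ge Z_0/2$ for balanced inputs. Extend $\rho$ to $[0,1]^p$ by summing over the coordinates. Let $\cW$ and $\Lip$ be the associated Wasserstein distance and Lipschitz constant.

\begin{lemma}\label{lem:contract}
If $\pi,\pi'$ are balanced, then $\cW(T\pi,T\pi')\le\frac12\cW(\pi,\pi')$. If moreover $p=1$, then $T\pi$ gives mass at least $1/2-\eps/2$ to each of the two polarized sets.
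\end{lemma}

\begin{proof}
Let $\Lip(f)\le1$ and $(T\pi')(f)=0$, so that $|f|\le2$. By Kantorovich duality we have to bound $\E_\pi[\hat zf]-\E_{\pi'}[\hat zf]$. We replace the input law one clause at a time. Let $G_a(u)$ be the expectation of $\hat zf$ given $u_a=u\in[0,\beta]^p$, where the other clauses have their current input laws. For $a\in S_i$ put $e_{i,\xi}(u)=\prod_{l:\xi^l=i}e^{-mu^l}$. We claim that
\begin{equation}\label{eq:expand}
G_a(u)=Z_0\Big(\sum_\xi f(\xi)e_{i,\xi}(u)+R_a(u)\Big),\qquad\|R_a\|=O(k^2\eps),
\end{equation}
where $\|\cdot\|$ is the sup norm plus the Lipschitz constant in $u$.

To see this, condition on the other clauses and define $X_\xi,\cA_\xi$ from them. As a function of $u$, the product $\hat zf$ has norm $O(\sum_\xi X_\xi)$, because $\ln\hat z$ and $f$ are $1$-Lipschitz in each $u^l$. On $\cA_\xi$ we have
\[
\hat z=X_\xi\,e_{i,\xi}(u)\prod_l(1+e^{-|h^l|})^m,
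\]
where $h^l=U_1^l-U_0^l$ satisfies $|h^l|\ge2\beta\sqrt k-\beta$. By Lemma~\ref{lem:elem}(b), on this event $\|\hat zf-X_\xi f(\xi)e_{i,\xi}\|=O(\eps)X_\xi$. In all cases, therefore,
\[
\Big\|\hat zf-\sum_\xi X_\xi f(\xi)e_{i,\xi}\Big\|=O\Big(\sum_\xi X_\xi(\eps+\one_{\cA_\xi^c})\Big).
\]
Lemma~\ref{lem:star} now gives \eqref{eq:expand}.

Averaging \eqref{eq:expand} with all inputs drawn from $\pi'$ shows that $\bar f=\sum_\xi f(\xi)$ is $O(k^2\eps)$. With $v^l=1-e^{-mu^l}$ we have the identity
\begin{equation}\label{eq:cancel}
\sum_\xi f(\xi)(e_{0,\xi}+e_{1,\xi})=\bar f\Big(2-\sum_lv^l\Big)+\big(f(0,0)+f(1,1)\big)v^1v^2,
\end{equation}
where the last term is present only if $p=2$.

Write $\cW=\cW(\pi,\pi')$. By Lemma~\ref{lem:elem}(a) and \eqref{eq:means}, changing the input law of a clause changes the mean of any function $R(u)$ by $O(k2^{-k})\|R\|\cW$. For $v^1v^2$ there is a better bound. Moving one input by $\rho$-distance $t$ changes $v^1v^2$ by at most $4P^1P^2t$, where $P^l$ is the product of the $l$th coordinates of the other inputs. So the mean of $v^1v^2$ changes by $O(k4^{-k})\cW$.

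Pair each clause of $S_1$ with a clause of $S_0$; one clause is left over. By \eqref{eq:expand} and \eqref{eq:cancel},
\[
|\E_\pi[\hat zf]-\E_{\pi'}[\hat zf]|=O\big(dk^3\eps2^{-k}+dk4^{-k}+k2^{-k}\big)Z_0\cW\le Z_0\cW/4.
\]
This proves the first assertion.

Now let $p=1$ and delete one clause $a\in S_0$. The remaining star is symmetric under exchanging $S_0$ and $S_1$. Denote its outputs by $z_*,\eta_*$. By symmetry and Lemma~\ref{lem:star}, each of its events $\cA_0,\cA_1$ has probability $1/2-O(\eps^2)$ after reweighting by $z_*^m$. On $\cA_\xi$ the output $\eta$ of the full star is $\xi$-polarized. The second assertion follows, since $e^{-u_a}z_*\le z\le z_*$ and $\E e^{-u_a}=1-O(2^{-k})$.
\end{proof}

The balanced laws on $[0,1]$ form a closed set. So $T$ has a unique balanced fixed point $\pi_{m,\beta}$. It is the limit of $\pi_t=T^t\pi_0$, where $\pi_0$ is uniform on $\{0,1\}$. For the rest of this section $p=1$.

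\subsection{Smoothness: proof of Proposition~\ref{prop:fixed}}
Each $\pi_t$ is a finite sum of atoms whose locations and weights are smooth in $(m,\beta)$. For $f\in C^\infty[0,1]$ define
\[
(\cL_tf)(v)=\frac1{\E z^m}\sum_{a,j}\E\big[z^m\big(f(\eta)-\pi_{t+1}(f)\big)\,\big|\,\eta_{a,j}=v\big],
\]
with inputs drawn from $\pi_t$. By Lemma~\ref{lem:contract}, the law $(1-s)\pi_t+s\delta_v$ is balanced for small $s>0$ and every point mass $\delta_v$. Apply the contraction to two such laws and let $s\downarrow0$. This gives
\begin{equation}\label{eq:lip}
\Lip(\cL_tf)\le\tfrac12\Lip(f).
\end{equation}

Put $N_1(f)=\Lip(f)$ and $N_i(f)=\sup|d^if/dx^i|$ for $i\ge2$, where $x=x(\eta)$. Fix a compact subset of $\cD$. In this subsection the constants $K_i$ may depend on that set and on $k,d,i$, but not on $t$. The sum $N_1+\dots+N_i$ is equivalent to the $C^i$ norm modulo constants, uniformly on the set.

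By Lemma~\ref{lem:elem}, $|\partial x(\eta)/\partial x(\eta_{a,j})|\le P(1\wedge e^{\beta-|U_1-U_0|})\le1$, where $P$ is the product of the other inputs of $a$. Using the star without $a$, as in Lemma~\ref{lem:shrink}, we obtain
\[
\sum_{a,j}\E\Big[z^m\Big|\frac{\partial x(\eta)}{\partial x(\eta_{a,j})}\Big|^i\,\Big|\,\eta_{a,j}=v\Big]=O(dk2^{-k}\eps)Z_0\le\frac12\E z^m\qquad(i\ge1).
\]
The chain rule therefore gives $N_i(\cL_tf)\le\frac12N_i(f)+K_i\sum_{i'<i}N_{i'}(f)$. Together with \eqref{eq:lip}, this triangular system shows that any product of $t$ of these operators has norm at most $K_i(3/4)^t$ on $C^i$ modulo constants.

Let $\partial$ be a partial derivative of order $i\ge1$ in $(m,\beta)$. We claim that $|\partial\pi_t(f)|\le K_i\|f\|_{C^i}$ for all $t$, and we use induction on $i$. Differentiating the quotient that defines $\pi_{t+1}(f)$ gives
\[
\partial\pi_{t+1}(f)=(\partial\pi_t)(\cL_tf)+R_t(f).
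\]
The first term collects the contributions in which all derivatives fall on a single input law. The remainder involves only derivatives of $\pi_t$ of order less than $i$, and each of its terms has total order at most $i$. By induction $|R_t(f)|\le K_i\|f\|_{C^i}$. Also $R_t$ vanishes on constants, and $\partial\pi_0=0$. Hence
\[
\partial\pi_t(f)=\sum_{j<t}R_j(\cL_{j+1}\cdots\cL_{t-1}f),
\]
and the claim follows by summing a geometric series.

Now consider the expectation under $\pi_t$ of a smooth function of $(m,\beta)$ and finitely many independent inputs. It converges pointwise on $\cD$, and each of its derivatives is locally bounded, uniformly in $t$. By the Arzel\`a--Ascoli theorem on the convex set $\cD$, the limit is $C^\infty$ and the derivatives converge. This proves Proposition~\ref{prop:fixed}. It also shows that such expectations under $\pi_{m,\beta}$ can be differentiated by the product rule. \qed

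\subsection{Proof of Proposition~\ref{prop:mono}}
Write $\pi=\pi_{m,\beta}$. We first show that, for smooth $f$,
\begin{equation}\label{eq:response}
|\partial_m\pi(f)|=O(k\eps\beta)\Lip(f).
\end{equation}
For $\partial=\partial_m$, the remainder $R_t(f)$ is the covariance of $f(\eta)$ and $\ln z$ after reweighting by $z^m$. By \eqref{eq:lip} it suffices to bound this covariance. Normalize so that $\Lip(f)\le1$ and $f(0)+f(1)=0$.

Take $a,z_*,\eta_*$ from the proof of Lemma~\ref{lem:contract}. Both $1-(z/z_*)^m$ and $|f(\eta)-f(\eta_*)|$ are at most $u_a\wedge1$, and $|\ln z-\ln z_*|=O(\beta)(u_a\wedge1)$. Here $u_a\wedge1$ is independent of $(z_*,\eta_*)$ and has mean $O(2^{-k})$. After reweighting by $z_*^m$, the event $\ln z_*\le-s\beta$ has probability at most $2e^{-y_0s}/Z_0=e^{O(k)-y_0s}$. Since $z_*\le2$, the $L^2$ norm of $\ln z_*$ is $O(k\beta)$. So passing to the symmetric star changes the covariance by $O(k\beta2^{-k})$. In the symmetric star we may replace $f(\eta_*)$ by $(f(\eta_*)+f(1-\eta_*))/2$. This has $L^2$ norm $O(\eps)$, by Lemmas~\ref{lem:elem}(b) and~\ref{lem:star}. The Cauchy--Schwarz inequality gives \eqref{eq:response}.

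Next we compute $\partial_\beta\Psi$. We have $\zv=z\,(1-c\eta\prod_j\eta_{d,j})$, and by symmetry an analogous factorization holds for each of the $d$ clauses. Since $T\pi=\pi$, it follows that
\[
\frac{\E[\zv^m\mid\eta_{a,j}=v]}{\E\zv^m}=\frac{\E[\zc^m\mid\eta_1=v]}{\E\zc^m}.
\]
Both terms of $\Psi$ involve the input law with total multiplicity $d(k-1)$. Hence the contributions of $\partial_\beta\pi$ cancel. By the same factorization, the derivative of $\ln\E\zv^m$ at fixed $\pi$ is $d$ times that of $\ln\E\zc^m$. Therefore
\[
\partial_\beta\Psi=-m\,\mathsf e,\qquad\mathsf e=\frac dk\,e^{-m\beta}\,\frac{\E Y}{\E\zc^m},\qquad Y=(e^\beta\zc)^{m-1}\prod_{j=1}^k\eta_j.
\]
This gives $\partial_\beta\Sigma=m^2\partial_m\mathsf e$.

We have $1\le e^\beta\zc\le e^\beta$, and $e^\beta\zc\le1+\eps$ if all $k$ inputs are $1$-polarized. Hence $\E Y=\Omega(2^{-k})$ and $\E[Y\ln(e^\beta\zc)]=O(k\eps\beta2^{-k})$. By Lemma~\ref{lem:elem}(a), the function $\E[Y\mid\eta_1=\,\cdot\,]$ has Lipschitz constant $O(2^{-k})$. With \eqref{eq:response} we obtain $\partial_m\ln\E Y=O(k^2\eps\beta)$. Similarly, $\E\zc^m=1-O(2^{-k})$, $\E|\ln\zc|=O(\beta2^{-k})$, and $\zc^m$ is $1$-Lipschitz in each input. So $\partial_m\ln\E\zc^m=O(k^2\eps\beta)$. We conclude that
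\[
\partial_m\ln\mathsf e=-\beta(1+O(k^2\eps))<0.\qquad\qed
\]

\section{Marginal analysis}\label{sec:marg}

\emph{This section proves Proposition~\ref{prop:moments}. Fix $p\in\{1,2\}$ and $(m,\beta)\in\cD$.}

Let $\Q_{n,r}$ be the law on pairs $(\Phi,\bs)$ with $\bs\in\cV_p$ given by $\pr_{n,r}(\Phi)W_\Phi(\bs)/A_p(n,r)$. Let $\langle\,\cdot\,\rangle_{\Phi,\sigma}$ denote the average under the \emph{cluster measure}, which is the Gibbs measure conditioned on the ball of radius $\delta n$ about $\sigma$.

\subsection{Stable assignments}
Fix $\Phi$, $\sigma$ and a set $U$ of variables. Truth values refer to $\sigma$. Let $\crit(U)$ count the clauses that have exactly one true slot, with that slot belonging to $U$. Let $\risk(U)$ count the false slots that belong to $U$ and lie in a clause all of whose true slots belong to $U$. This includes clauses without true slots. Put
\[
\Gamma(U)=\risk(U)-\crit(U)+\kappa k|U|.
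\]
We call $\sigma$ \emph{$\lambda$-stable} if
\begin{description}
\item[ST1] $\Gamma(U)<0$ whenever $\lambda n\le|U|\le3\delta n$, and
\item[ST2] at most $\delta M$ clauses have fewer than two true slots.
\end{description}
A tuple $\bs$ is \emph{tame} if each $\sigma^l$ is $\delta^2$-stable and, when $p=2$, also $|\sigma^1\cdot\sigma^2|\le\delta n/2$. The next proposition is proved in Section~\ref{sec:typ}.

\begin{proposition}\label{prop:tame}
(a) We have $e^{pn(F(y)-\zeta)-o(n)}\le A_p(n,r)\le e^{pnF(y)+o(n)}$.

(b) The expected sum of $W(\bs)$ over the tuples that are not tame, subject to $|\sigma^1\cdot\sigma^2|\le2\delta n$ if $p=2$, is $o(A_p(n,r))$.
\end{proposition}

Stability has the following deterministic consequences. Put $\vartheta=e^{-2\beta\sqrt k}$.

\begin{lemma}\label{lem:flip}
Let $\sigma$ be $\lambda$-stable, where $\lambda\in\{\delta^2,\delta^3\}$.

(a) The sum of $w(\tau)$ over all $\tau$ with $\lambda n\le\dist(\sigma,\tau)\le3\delta n$ is $o(w(\sigma))$.

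(b) There is a set $D$ of at most $\lambda n$ variables with the following property. If $v\notin D$, and $\chi:\{\pm1\}^n\to[0,1]$ does not depend on the variables within distance $\ell$ of $v$, then
\[
\langle\chi(\tau)\one\{\tau_v\ne\sigma_v\}\rangle_{\Phi,\sigma}\le\vartheta\langle\chi\rangle_{\Phi,\sigma}+\vartheta^\ell.
\]
\end{lemma}

\begin{proof}
Let $D,S$ be disjoint sets. Suppose that $\tau$ differs from $\sigma$ on all of $S$, and agrees with $\sigma$ on all neighbors of $S$ outside $D\cup S$. Obtain $\tau'$ from $\tau$ by resetting $S$ to $\sigma$. We claim that
\begin{equation}\label{eq:energy}
E_\Phi(\tau)-E_\Phi(\tau')\ge\crit(S)-\risk(D\cup S)+\risk(D)=\kappa k|S|-\Gamma(D\cup S)+\Gamma(D).
\end{equation}
A clause counted by $\crit(S)$ is satisfied by $\tau'$. It is violated by $\tau$ unless it has a false slot in $D\cup S$, and in that case it contributes to $\risk(D\cup S)$ but not to $\risk(D)$. On the other hand, consider a clause satisfied by $\tau$ and violated by $\tau'$. It has all its true slots in $D$ and a false slot in $S$, so it too contributes more to $\risk(D\cup S)$ than to $\risk(D)$. These two classes of clauses are disjoint, and no clause contributes less. This proves \eqref{eq:energy}.

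For (a), take $D=\emptyset$ and let $S$ be the whole set of disagreements. Since $\beta\kappa\ge\ln2$, the sum is at most $w(\sigma)\sum_{j\ge\lambda n}(e2^{-k}/\lambda)^j=o(w(\sigma))$.

For (b), let $D$ maximize $\Gamma$ among the sets of size at most $3\delta n$. As $\Gamma(\emptyset)=0$, {\bf ST1} gives $|D|<\lambda n$. For $\tau$ in the ball with $\tau_v\ne\sigma_v$, let $S$ be the connected component of $v$ among the disagreements outside $D$. By maximality and \eqref{eq:energy}, $w(\tau)\le e^{-\beta\kappa k|S|}w(\tau')$. For fixed $S$ the map $\tau\mapsto\tau'$ is injective and stays in the ball. It preserves $\chi$ if $|S|\le\ell$. There are at most $(edk)^j$ connected sets of size $j$ that contain $v$. By \eqref{eq:const},
\[
\beta\kappa k-\ln(edk)\ge(\beta/y_0)(\gamma k-O(\ln k))\ge3\beta\sqrt k.
\]
Summing separately over $j\le\ell$ and $j>\ell$ completes the proof.
\end{proof}

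We record two simple observations. First, suppose $\sigma$ is $\delta^2$-stable. Then any prescribed values on a fixed number of distinct variables have probability bounded away from zero under the cluster measure. Indeed, by (a) a typical sample stays in the ball when these variables are flipped, and its weight changes by a bounded factor.

Second, exchanging two clones changes $W_\Phi(\bs)$ by a bounded factor. Hence, for fixed $j$,
\begin{equation}\label{eq:local}
\Q_{n,r}[\text{$j$ given slots hold $j$ given clones}]=O_n(n^{-j}).
\end{equation}

\subsection{The cavity identity}
Call a sequence of pairs $(n,r)$ \emph{admissible} if $n,r\to\infty$, $r=O_n(\ln n)$ and $k\mid dn-r$. Given $(\Phi,\bs)$, let $\omega_i$ be the indicator that cavity $i$ is false, and put $\omega_i=0$ for $i>r$. Let $\nu^l$ be the law of $(\omega_i)_{i\ge1}$ under the cluster measure of $\sigma^l$. Then $\bn=(\nu^l)_{l\le p}$ is a point of the compact space $\mathcal P(\{0,1\}^{\mathbb N})^p$.

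We consider three extensions of a formula. Each consumes the first cavities and renumbers the remaining ones in order.
\begin{description}
\item[EX1] Add a clause on $k$ cavities.
\item[EX2] Add a variable and $d$ clauses. Each clause joins one of its clones to $k-1$ cavities.
\item[EX3] For a fixed $L$, add $L$ variables with $d-1$ such clauses each. One positive clone of each new variable is left over, and these clones become the cavities $1,\dots,L$.
\end{description}
Let $(n',r')$ be the new parameters. Let $R$ be the product of the weights of the new clauses, summed over the values of the new variables. It is a positive function of the consumed cavities. Put $z^l=\nu^l(R)$. Multiplying $\nu^l$ by the new clause weights and normalizing gives a law for the new list of cavities. Denote the tuple of these laws by $\bn'$. Both $z^l$ and $\bn'$ are continuous functions of $\bn$.

\begin{lemma}\label{lem:cavity}
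Along an admissible sequence, for each extension and each continuous function $\chi$,
\[
\frac{A_p(n',r')}{A_p(n,r)}\,\E_{\Q_{n',r'}}[\chi(\bn)]=\E_{\Q_{n,r}}\Big[\chi(\bn')\prod_l(z^l)^m\Big]+o(1).
\]
\end{lemma}

\begin{proof}
For {\bf EX2}, consider the event that the clones of the last variable lie in $d$ distinct clauses. For {\bf EX3}, consider the event that the first $L$ cavities belong to distinct variables whose other clones lie in $L(d-1)$ distinct clauses. By \eqref{eq:local} and a union bound, these events have probability $1-o(1)$ under $\Q_{n',r'}$, as they do under $\pr_{n',r'}$. Conditioned on the event, $\pr_{n',r'}$ is the law of the extension $\Phi'$ of $\Phi\sim\pr_{n,r}$, up to relabelings and negations of variables that affect neither $W$ nor $\bn$. For {\bf EX1} no conditioning is needed. It therefore suffices to evaluate $\E\sum_{\bs'}W_{\Phi'}(\bs')\chi$.

Let $\bs$ be the restriction of $\bs'$ to the old variables. Each ratio $\cC_{\Phi'}(\sigma'^l)/\cC_\Phi(\sigma^l)$ is bounded away from zero, so $W_{\Phi'}(\bs')=O_n(W_\Phi(\bs))$. By Proposition~\ref{prop:tame}(b) we may assume that $\bs$ is tame. Then all its extensions $\bs'$ belong to $\cV_p$. By Lemma~\ref{lem:flip}(a), $\cC_{\Phi'}(\sigma'^l)=(1+o(1))z^l\cC_\Phi(\sigma^l)$, and the cavity laws of $(\Phi',\bs')$ are within $o(1)$ of $\bn'$ in total variation. After division by $A_p(n,r)$, our sum is thus
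\begin{equation}\label{eq:planted}
\E_{\Q_{n,r}}\Big[\chi(\bn')\prod_lR(\sigma^l)(z^l)^{m-1}\Big]+o(1).
\end{equation}

Given $(\Phi,\bs)$, draw the $\tau^l$ independently from the cluster measures of the $\sigma^l$. On its support, the law of $(\Phi,\bs,\bt)$ is proportional to $\prod_lw(\sigma^l)w(\tau^l)\cC(\sigma^l)^{m-2}$. With probability $1-o(1)$, $\bs$ is tame and $\dist(\sigma^l,\tau^l)\le\delta^2n$ for all $l$. Then $\bt\in\cV_p$. By Lemma~\ref{lem:flip}(a), also $\cC(\tau^l)=(1+o(1))\cC(\sigma^l)$, and the cluster measures of $\tau^l$ and $\sigma^l$ are at distance $o(1)$. Hence exchanging $\bs$ and $\bt$ changes the joint law by $o(1)$ in total variation, and it changes $\bn$ by $o(1)$. So we may replace $R(\sigma^l)$ by $R(\tau^l)$ in \eqref{eq:planted}. Averaging over $\bt$ turns this factor into $z^l$.
\end{proof}

\subsection{Most cavities are polarized}
Let $J$ be a finite set of cavities and $i\notin J$. Say that $i$ is \emph{$\xi$-polarized given $J$} if
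\[
\nu^l(\omega_i\ne\xi^l,\ \omega_J=\bar\omega)\le e^{-\beta\sqrt k}\,\nu^l(\omega_J=\bar\omega)\qquad\text{for all $l$ and all }\bar\omega\in\{0,1\}^J.
\]
This property is inherited by subsets of $J$. Let $\cE_L$ be the event that, for every $\xi$, at least $(2^{-p}-\eps)L$ cavities $i\in[L]$ are $\xi$-polarized given $[L]\setminus\{i\}$. It is a closed condition on $\bn$.

\begin{lemma}\label{lem:polar}
For fixed $L$ and along an admissible sequence, $\Q_{n,r}[\cE_L^c]\le4e^{-\eps^2L/4}+o(1)$.
\end{lemma}

\begin{proof}
Choose an ordered list of $L$ distinct clause slots uniformly at random, and exchange their clones with those in the first $L$ cavities. Call the result $\Phi'$. For a given list this operation is an involution that preserves $\pr_{n,r}$. We bound
\[
B=\frac1{A_p(n,r)}\,\E\sum_{\bs\in\cV_p}W_{\Phi'}(\bs)\one\{(\Phi,\bs)\notin\cE_L\}
\]
from both sides. In any fixed formula, with probability $1-o(1)$ the chosen clauses are at distance more than $\ell=\lfloor\ln\ln n\rfloor$ from each other and from the cavities. We work on this event.

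For the lower bound, fix $\Phi$ and a tame $\bs$, with sets $D^l$ from Lemma~\ref{lem:flip}. At most $pk\delta^2(1+o(1))M$ clauses meet these sets. By {\bf ST2}, with probability at least $(1-O(\delta))^L-o(1)$, for every $i$ and $l$ the $i$th chosen clause has an unchosen $\sigma^l$-true slot whose variable $v_{i,l}$ is not in $D^l$. In that case $w(\sigma^l)$ does not change. Applying Lemma~\ref{lem:flip}(b) $L$ times gives
\[
\frac{\cC_{\Phi'}(\sigma^l)}{\cC_\Phi(\sigma^l)}\le\Big\langle\prod_{i\le L}\big(1+e^\beta\one\{\tau_{v_{i,l}}\ne\sigma^l_{v_{i,l}}\}\big)\Big\rangle_{\Phi,\sigma^l}\le(1+e^\beta\vartheta)^L+o(1)\le(1+\delta)^L.
\]
Thus $B\ge(1-O(\delta))^L\,\Q_{n,r}[\cE_L^c]-o(1)$.

For the upper bound, note that $B$ is the probability that $(\Phi,\bs)\notin\cE_L$ when $(\Phi',\bs)\sim\Q_{n,r}$ and $\Phi$ arises from $\Phi'$ by the random exchange. Fix $\Phi'$ and a tame $\bs$, and now take the sets $D^l$ for $\Phi'$. Up to an error $o(1)$, the first $L$ cavities of $\Phi$ are independent uniform clones. Call such a clone $\xi$-good if its variable avoids all $D^l$ and its falsity indicators under $\bs$ are $\xi$. This has probability at least $2^{-p}-\eps/2$. By Hoeffding's inequality, except with probability $4e^{-\eps^2L/2}+o(1)$, at least $(2^{-p}-\eps)L$ of the clones are $\xi$-good for each $\xi$.

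Let $i$ be $\xi$-good. The cluster measure in $\Phi$ is the one in $\Phi'$ reweighted by $L$ factors in $[e^{-\beta},e^\beta]$, one for each chosen clause. Let $\chi$ be the product of the factors other than the $i$th and of the indicator of prescribed values on the other $L-1$ chosen clones, scaled to lie in $[0,1]$. It depends only on variables far from the $i$th clone, and $\langle\chi\rangle_{\Phi',\sigma^l}$ is bounded away from zero. By Lemma~\ref{lem:flip}(b), the conditional probability in $\Phi$ that $\omega_i\ne\xi^l$ is at most $e^{2\beta}(\vartheta+o(1))\le e^{-\beta\sqrt k}$. So $i$ is $\xi$-polarized given $[L]\setminus\{i\}$, and $B\le4e^{-\eps^2L/2}+o(1)$.

Since $\delta=k^{-10}\eps^2$, the two bounds imply the lemma.
\end{proof}

\subsection{Independence within a cluster}
A \emph{limit state} is a distributional limit of $\bn$ under $\Q_{n,r}$ along an admissible sequence. Its law is invariant under finite permutations of the cavities. By the two observations after Lemma~\ref{lem:flip}, it almost surely gives positive mass to every cylinder.

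For a limit state let $\eta_i^{l,-}$ and $\eta_i^{l,+}$ be the infimum and supremum of $\nu^l(\omega_i=1\mid\omega_J=\bar\omega)$ over all finite $J\not\ni i$ and all $\bar\omega$. These intervals form an exchangeable sequence of inputs $(I_i)_{i\ge1}$. By de Finetti's theorem they are conditionally i.i.d.\ given a random law $\bp$.

\begin{lemma}\label{lem:balanced}
The law $\bp$ is almost surely balanced.
\end{lemma}

\begin{proof}
Fix $\xi$. Let $Y_i$ indicate that $I_i$ is $\xi$-polarized. For $i>N$ let $Y_i^N$ indicate that $i$ is $\xi$-polarized given $[N]$. The events that $1$ is $\xi$-polarized given $\{2,\dots,N+1\}$ decrease to $\{Y_1=1\}$. By exchangeability, $\E|Y_i^N-Y_i|$ does not depend on $i>N$ and tends to zero as $N\to\infty$. On $\cE_L$ we have $\sum_{N<i\le L}Y_i^N\ge(2^{-p}-\eps)L-N$. Since $\cE_L$ is closed, Lemma~\ref{lem:polar} shows that its probability in the limit state tends to one as $L\to\infty$. Let $L\to\infty$ and then $N\to\infty$. We find that $\lim L^{-1}\sum_{i\le L}Y_i\ge2^{-p}-\eps$ almost surely.
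\end{proof}

\begin{lemma}\label{lem:pure}
In every limit state, each $\nu^l$ is almost surely a product measure. The tuples $(\nu^l(\omega_i=1))_{l\le p}$, $i\ge1$, are i.i.d.\ with law $\pi_{m,\beta}^{\otimes p}$.
\end{lemma}

\begin{proof}
Take a limit state $\bn$ along $(n,r)$, and fix $L$. The sequence $(n-L,\,r-L+L(d-1)(k-1))$ is admissible too. Pass to a subsequence along which it has a limit state $\tilde\bn$, with associated law $\tilde\bp$. By Lemma~\ref{lem:cavity} for {\bf EX3},
\begin{equation}\label{eq:rec}
\text{$\bn$ has the law of $\tilde\bn'$ reweighted by }\textstyle\prod_l(z^l)^m.
\end{equation}

First let $L=1$. Let $S_1$ be the set of new clauses in which the new variable occurs positively, and let $S_0$ contain the other new clauses. Given $\tilde\bp$, the intervals of the consumed cavities form a star. Condition $\tilde\nu^l$ on the values of any finite set of unconsumed cavities. The weight of the event that the new cavity has indicator $i\in\{0,1\}$ is then the mean of
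\[
\prod_{a\in S_i}\Big(1-c\prod_j\omega_{a,j}\Big).
\]
Given the inputs of the other clauses as well, the mean of $\prod_j\omega_{a,j}$ lies between $\prod_j\eta_{a,j}^{l,-}$ and $\prod_j\eta_{a,j}^{l,+}$, by the chain rule for conditional probabilities. Removing one clause at a time, we see that the weight lies between $e^{-U_i^{l,+}}$ and $e^{-U_i^{l,-}}$. So the $l$th interval of the new cavity is contained in $[\eta(U_1^{l,+}-U_0^{l,-}),\eta(U_1^{l,-}-U_0^{l,+})]$. The same bounds without conditioning give
\[
\max_\xi X_\xi^-\le\prod_l(z^l)^m\le\sum_\xi X_\xi^+.
\]
Let $\Delta\le1$ be the supremum of $\sum_l\E\rho(\eta_1^{l,-},\eta_1^{l,+})$ over all limit states. Apply Lemmas~\ref{lem:star} and~\ref{lem:shrink} conditionally on $\tilde\bp$, and use \eqref{eq:rec}. This gives $\Delta\le O(k^2\eps)\Delta$, so $\Delta=0$. All intervals are therefore points, which means that each $\nu^l$ is a product measure.

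Now $\bp$ is a law on $[0,1]^p$. Put $\pi^*=\pi_{m,\beta}^{\otimes p}$, which is a balanced fixed point of $T$. Let $\Delta'$ be the supremum, over all limit states, of the essential supremum of $\cW(\bp,\pi^*)$. Use \eqref{eq:rec} with arbitrary $L$. As $\tilde\bn$ consists of product measures, the reweighting factorizes over the $L$ new variables. Hence $(I_1,\dots,I_L)$ is a mixture of i.i.d.\ sequences with laws $T\tilde\bp$, and the mixing law is absolutely continuous with respect to the law of $\tilde\bp$. By Lemma~\ref{lem:contract}, almost all the laws $T\tilde\bp$ lie within $\Delta'/2$ of $\pi^*$. On a compact metric space, the expected distance between a law and the empirical measure of $L$ samples tends to zero uniformly in the law. The empirical measure of $I_1,\dots,I_L$ tends to $\bp$, so $\cW(\bp,\pi^*)\le\Delta'/2$ almost surely. Thus $\Delta'=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
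By compactness and Lemmas~\ref{lem:cavity} and~\ref{lem:pure}, along every admissible sequence
\[
\frac{A_p(n,r-k)}{A_p(n,r)}\to(\E\zc^m)^p,\qquad\frac{A_p(n+1,r-d(k-1))}{A_p(n,r)}\to(\E\zv^m)^p.
\]
The pair $(n+k,r-dk(k-1))$ is reached from $(n,r)$ by $k$ steps of the second kind. It is also reached from $(n+k,r)$ by $d(k-1)$ steps of the first kind. Hence
\[
\ln A_p(n+k,r)-\ln A_p(n,r)\to kp\Psi.
\]
Given $n$ with $k\mid dn$, let $r=k\lceil\ln n\rceil$. Sum these increments over the sizes congruent to $n$ modulo $k$ between $\sqrt n$ and $n$. The convergence is uniform in this range, because it holds along every admissible sequence. The initial term is $O_n(\sqrt n)$ by Proposition~\ref{prop:tame}(a). So $\ln A_p(n,r)=np\Psi+o(n)$.

Grouping the $r$ cavities into clauses changes each $\ln W(\bs)$ by $O_n(r)$. Thus $\ln A_p(n,0)=np\Psi+o(n)$ as well. The bounds on $\Psi$ follow from Proposition~\ref{prop:tame}(a).
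\end{proof}

\section{Typical properties of the reweighted formula}\label{sec:typ}

\emph{This section proves Proposition~\ref{prop:tame}. It relies only on the deterministic Lemma~\ref{lem:flip}(a) and on Section~\ref{sec:mom}.}

\begin{lemma}\label{lem:stable}
Let $y\ge y_0$ and $\lambda\in\{\delta^2,\delta^3\}$. Consider the tuples in which some $\sigma^l$ is not $\lambda$-stable, subject to $|\sigma^1\cdot\sigma^2|\le2\delta n$ if $p=2$. The expected sum of $\prod_lw_y(\sigma^l)$ over these tuples is at most $e^{n(pF(y)-\lambda)+o(n)}$.
\end{lemma}

\begin{proof}
By symmetry it suffices to treat $\sigma^1$. Fix $\bs$ and a set $U$ of size $tn$, where $\lambda\le t\le3\delta$. Take the independent slot model of Fact~\ref{fact:iid}, and let $\hat\pr$ be its reweighting by $\prod_lw_y(\sigma^l)$. The clauses are independent under $\hat\pr$. By that fact, restricting to an event multiplies the bound \eqref{eq:tuple} by its $\hat\pr$-probability. The bounds \eqref{eq:tuple} sum to at most $e^{pnF(y)+o(n)}$ over our tuples, by Lemma~\ref{lem:mom}. So it suffices to estimate $\hat\pr$-probabilities.

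Let $Y$ be the contribution of one clause to $\risk(U)-\crit(U)$, and let $0<\theta\le1$. Before reweighting, a slot is $\sigma^1$-true with probability $1/2+O(2^{-k})$. Given its $\sigma^1$-value, it is marked with probability $t(1+O(2^{-k}))$. Note that $Y\ne0$ requires all true slots to be marked. The clauses with zero, one, and at least two true slots contribute to $\hat\E[e^{\theta Y}-1]$, respectively,
\[
2^{-k}kt\big(e^{-y}(e^\theta-1)+O(k\delta)\big),\qquad2^{-k}kt\big(e^{-\theta}-1+O(k\delta)\big),\qquad O(2^{-k}k^2t^2).
\]
For $p=2$ we have omitted the factor $e^{-y}$ for clauses that $\sigma^2$ violates. If such a clause has $Y\ne0$, then each of its slots is marked or false under both assignments. The resulting error is at most $(1/4+O(\delta))^k=O(4^{-k})$, which is absorbed above. As $\kappa\le\alpha c_y-\gamma$, Chernoff's bound gives
\[
\hat\pr[\Gamma(U)\ge0]\le\exp\big(-ktn(\theta\gamma-O(\theta^2+k\delta))+o(n)\big).
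\]
Choose $\theta$ small in terms of $\alpha_0$, so that the right side is $e^{-\Omega(kt)n}$. There are $e^{O(t\ln k)n}$ sets of size $tn$. Hence the union bound for {\bf ST1} gives a factor $e^{-\lambda n+o(n)}$.

Under $\hat\pr$ a clause has fewer than two true slots with probability $O(k2^{-k})$. So {\bf ST2} fails with probability at most $O(k2^{-k}/\delta)^{\delta M}\le e^{-n}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tame}]
The upper bound in (a) follows from \eqref{eq:sandwich} and Lemma~\ref{lem:mom}.

For the lower bound, let $V\le e^{nH(\delta^3)}$ be the size of a Hamming ball of radius $\delta^3n$. For a $\delta^3$-stable $\sigma$, let $\tau$ maximize $w$ on this ball about $\sigma$. Lemma~\ref{lem:flip}(a) gives $\cC(\tau)\le2Vw(\tau)$. Hence
\[
W(\tau)\ge w(\tau)^m/(2V)\ge w_y(\sigma)/(2V).
\]
Each $\tau$ arises from at most $V$ assignments $\sigma$. For $p=2$, a pair with $|\sigma^1\cdot\sigma^2|\le\delta n/2$ is mapped into $\cV_2$. By Lemmas~\ref{lem:mom} and~\ref{lem:stable}, the expected sum of $\prod_lw_y(\sigma^l)$ over the $\delta^3$-stable tuples, with this overlap restriction if $p=2$, is $e^{pnF(y)+o(n)}$. So $A_p(n,r)\ge(2V^2)^{-p}e^{pnF(y)-o(n)}$, which proves (a).

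By \eqref{eq:sandwich} and Lemmas~\ref{lem:mom} and~\ref{lem:stable}, the sum in (b) is at most $e^{n(pF(y)-\delta^2/16)+o(n)}$. Since $2\zeta<\delta^2/16$, part (b) follows from (a).
\end{proof}

\section{Moment computations}\label{sec:mom}

\emph{This section proves Lemma~\ref{lem:mom}.} We use the familiar comparison with independent slots, as in \cite{BC,CPan}. Fix $y>0$ and $b=b(y)$. The defining equation gives $b=c_y2^{-k}(1+O(k2^{-k}))$, and the expansion of $F$ follows.

Fix a $p$-tuple $\bs$, and for $p=2$ put $s=\sigma^1\cdot\sigma^2/n=1-2t$. The \emph{type} of a clone is its tuple of truth values, coded here by $+1$ for false and $-1$ for true. For $p=1$ both types have frequency $1/2$. For $p=2$ the type $(\xi,\xi')$ has frequency $(1+s\xi\xi')/4$. Given a set $U$ of variables, \emph{mark} their clones. In the \emph{independent slot model} $\E_q$, the slots receive independent types with law
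\[
q(\xi)=\frac{1+b\xi}2\quad(p=1),\qquad q(\xi,\xi')=\frac{(1+b\xi)(1+b\xi')(1+s\xi\xi')}{4(1+sb^2)}\quad(p=2).
\]
Each slot is then marked independently, with probability equal to the fraction of marked clones among the clones of its type. The relative entropy of the true frequencies with respect to this law is
\[
I=-\tfrac p2\ln(1-b^2)+\one\{p=2\}\ln(1+sb^2).
\]

\begin{fact}\label{fact:iid}
Every function $h\ge0$ of the types and marks of the slots satisfies $\E_{n,r}h\le(dn+1)^8e^{dnI}\,\E_qh$.
\end{fact}

\begin{proof}
By the standard bound on multinomial probabilities, the independent model produces the true counts with probability at least $(dn+1)^{-8}e^{-dnI}$. Given the counts, the arrangement is uniform.
\end{proof}

In the independent model, the mean of the product of the $p$ weights of one clause is $1-b$ if $p=1$. If $p=2$, it is $(1+sb^2)^{-k}B(s)$, where
\[
B(s)=(1+sb^2)^k-2b(1+sb)^k+b^2(1+s)^k=(1-b)^2+\sum_{j=2}^k\binom kj(b-b^j)^2s^j.
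\]
Put $G(s)=\frac dk\ln(B(s)/(1-b)^2)$. Fact~\ref{fact:iid} yields
\begin{equation}\label{eq:tuple}
\E\prod_lw_y(\sigma^l)\le\exp\Big(n\big(p(F(y)-\ln2)+\one\{p=2\}G(s)\big)+o(n)\Big).
\end{equation}
This proves the upper bounds in Lemma~\ref{lem:mom}, with $S_y(t)=H(t)-\ln2+G(1-2t)$.

The first expression for $B$ gives $G(1-2t)=\alpha c_y^2(1-t)^k+O(k2^{-k})$. Hence $G(s)\le s^2/4$ if $|s|\ge1/2$ and $t\ge k^{-1/2}$. For $|s|\le1/2$, the second expression gives $G(s)\le O((3/4)^k)s^2\le s^2/4$. Since $H(t)\le\ln2-s^2/2$, both estimates on $S_y$ follow.

For the lower bounds, let $p=1$, or let $p=2$ and $\dist(\sigma^1,\sigma^2)=\lfloor n/2\rfloor$. In the second case use the law $q$ with $s=0$, whose two coordinates are independent. After reweighting by $\prod_lw_y(\sigma^l)$ the clauses remain independent, and a clause slot is true with probability $\frac{(1-b)/2}{1-b}=\frac12$, independently in each coordinate. By Chebyshev's inequality, almost all of $\E_q\prod_lw_y(\sigma^l)=(1-b)^{pM}$ comes from type counts within $n^{2/3}$ of the true counts. These counts have total probability at most $e^{-dnI+o(n)}$ before reweighting. Changing the type of one slot changes the weight by a bounded factor. Therefore $\E\prod_lw_y(\sigma^l)\ge(1-b)^{pM}e^{dnI-o(n)}$, which matches \eqref{eq:tuple}. Summing over the $2^{pn-o(n)}$ tuples completes the proof. \qed

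\begin{thebibliography}{99}
\bibitem{AV} D.~Achlioptas, F.~Vorobyev: The random $k$-SAT threshold. arXiv:2612.21251.
\bibitem{ASS} M.~Aizenman, R.~Sims, S.~Starr: Extended variational principle for the Sherrington--Kirkpatrick spin-glass model. Phys.\ Rev.\ B 68 (2003).
\bibitem{BC} V.~Bapst, A.~Coja-Oghlan: The condensation phase transition in the regular $k$-SAT model. arXiv:1507.03512.
\bibitem{BCR} V.~Bapst, A.~Coja-Oghlan, F.~Ra{\ss}mann: A positive temperature phase transition in random hypergraph 2-coloring. Ann.\ Appl.\ Probab.\ 26 (2016).
\bibitem{BSZ} Z.~Bartha, N.~Sun, Y.~Zhang: Breaking of 1RSB in random regular MAX-NAE-SAT. Proc.\ FOCS (2019).
\bibitem{CHLMPP} A.~Coja-Oghlan, M.~Hahn-Klimroth, P.~Loick, N.~M\"uller, K.~Panagiotou, M.~Pasch: Inference and mutual information on random factor graphs. arXiv:2007.07494.
\bibitem{CKPZ} A.~Coja-Oghlan, F.~Krzakala, W.~Perkins, L.~Zdeborov\'a: Information-theoretic thresholds from the cavity method. arXiv:1611.00814.
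\bibitem{CPan} A.~Coja-Oghlan, K.~Panagiotou: The asymptotic $k$-SAT threshold. Adv.\ Math.\ 288 (2016).
\bibitem{CP} A.~Coja-Oghlan, W.~Perkins: Spin systems on Bethe lattices. arXiv:1808.03440.
\bibitem{GL} S.~Gou\"ezel, C.~Liverani: Banach spaces adapted to Anosov systems. Ergodic Theory Dynam.\ Systems 26 (2006).
\bibitem{HLY} K.~He, Z.~Li, K.~Yang: Condensation and counting in random $k$-SAT. arXiv:2612.43793.
\bibitem{KMRSZ} F.~Krzakala, A.~Montanari, F.~Ricci-Tersenghi, G.~Semerjian, L.~Zdeborov\'a: Gibbs states and the set of solutions of random constraint satisfaction problems. PNAS 104 (2007).
\bibitem{MP} M.~M\'ezard, G.~Parisi: The Bethe lattice spin glass revisited. Eur.\ Phys.\ J.\ B 20 (2001).
\bibitem{Mon} R.~Monasson: Structural glass transition and the entropy of the metastable states. Phys.\ Rev.\ Lett.\ 75 (1995).
\bibitem{NSS} D.~Nam, A.~Sly, Y.~Sohn: One-step replica symmetry breaking of random regular NAE-SAT I, II. arXiv:2011.14270, arXiv:2112.00152.
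\bibitem{OAI} OpenAI: The M\'ezard--Parisi formula for diluted spin glasses. Preprint (2026).
\bibitem{PanRS} D.~Panchenko: On the replica symmetric solution of the $K$-sat model. arXiv:1304.6052.
\bibitem{PanMP} D.~Panchenko: The M\'ezard--Parisi formula. arXiv:2610.39545.
\bibitem{PR} G.~Parisi, T.~Rizzo: Large deviations of the free-energy in diluted mean-field spin-glass. arXiv:0910.4553.
\bibitem{Rathi} V.~Rathi, E.~Aurell, L.~Rasmussen, M.~Skoglund: Bounds on threshold of regular random $k$-SAT. Proc.\ SAT (2010).
\bibitem{SSZ} A.~Sly, N.~Sun, Y.~Zhang: The number of solutions for random regular NAE-SAT. arXiv:1604.08546.
\bibitem{Tal} M.~Talagrand: Large deviations, Guerra's and A.S.S.\ schemes, and the Parisi hypothesis. J.\ Stat.\ Phys.\ 126 (2007).
\end{thebibliography}

\end{document}
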